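\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}{\begin{trivlist}\item[\hskip\labelsep\emph{Proof.}]}
 {\hfill$\Box$\end{trivlist}}
\newenvironment{rem}{\begin{trivlist}\item[\hskip\labelsep\emph{Remark.}]}
 {\end{trivlist}}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\ssN}{^{(N)}}
\newcommand{\prb}[1]{\mathrm{P}[\,#1\,]}
\newcommand{\EE}[1]{\mathrm{E}[\,#1\,]}

\title{A short proof of the hydrodynamic limit\\ of the move-to-front rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
ABSTRACT
\end{center}

We give a short proof of the hydrodynamic limit of K.~Hattori and T.~Hattori
for the move-to-front rule with constant jump rates. If the initial joint
distribution of jump rate and scaled position converges weakly, and the limit
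rate distribution has no atom at $0$, then the joint distribution at any fixed
time converges almost surely to an explicit limit. The proof writes the
positions as the ranks of independent random variables and applies the law of
large numbers once. It also covers the stationary state. The limit formulas
for the search cost follow when the mean jump rates converge to the finite mean
of the limit distribution. At positive times and in the stationary state, we
prove a normalized form of these formulas with no moment assumption.

\section{Introduction.}

Under the \emph{move-to-front} rule, $N$ particles stand in a queue, and each
carries an independent Poisson clock, of rate $w_i>0$ for particle $i$. When
its clock rings, a particle jumps to the top, and the others keep their
relative order. In discrete time the model goes back to \cite{Tsetlin,McCabe}.
The continuous-time version is also called the \emph{stochastic ranking
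process}.

K.~Hattori and T.~Hattori showed that the joint empirical distribution of jump
rate and scaled position has a deterministic limit as $N\to\infty$, provided
that it converges at time $0$ and that the limit rate distribution $\lambda$
has a finite mean and no atom at $0$. This \emph{hydrodynamic limit} is
Theorem~2 of \cite{HH}, the theorem on which that paper is built, and it was
first proved in \cite{HH1}. The limit has one expression in the head of the
queue, where the particles have already jumped, and another in the tail. The
two regions meet at
\[
y_C(t)=1-\int_0^\infty e^{-wt}\lambda(dw).
\]

The difficulty is that the positions are dependent. The proof in \cite{HH1}
treats the boundary, the head and the tail in turn, using a time shift for the
head and the convergence of a random inverse function for the tail. The
simplest earlier proof that we know is that of Hariya et al.\
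\cite[\S2]{Hariya}. It gives almost sure convergence, needs no moment
assumption, and allows time dependent rates, which we do not consider. For
constant rates it consists of a reduction to test functions that are step
functions of the position (Lemma~2.1 there) and three further steps, each
carried out separately in the head and in the tail. These are a law of large
numbers for a substitute sum, a law of large numbers for a random boundary, and
an estimate of the error made in the substitution (Lemmas~2.3, 2.5 and~2.4).
The limit is obtained in an integrated form, from which the density follows by
differentiation. For tagged particles and position dependent rates, see
\cite{Nagahata,HK}.

Our proof starts from one observation. Call the time since the last jump of a
particle its \emph{age}, and give a particle that has not jumped by time $t$
the fictitious age $t+y$, where $y$ is its initial scaled position. The ages
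are then independent, and throughout the queue we have the exact identity
\[
\mbox{scaled position}=F_N(\mbox{age}),
\]
where $F_N$ is the empirical distribution function of the ages. A single law of
large numbers gives a limit $(W,A)$ for the pair of rate and age. The
hydrodynamic limit is then the law of $(W,F(A))$, where $F$ is the distribution
function of $A$. The convergence proof does not separate head from tail, and
uses neither random boundaries nor inverse functions. The explicit density is
read off as a conditional distribution, with no differentiation.

Several ingredients are known. Looking backward to the last jump in the Poisson
embedding is the method of Fill and Holst \cite{FH}. In the stationary state
the queue is the ranking of independent exponential variables, and Borga,
Chatterjee and Diaconis \cite[Theorem~2.1]{BCD} use this to obtain a limit of
the same form as ours. They argue by conditional concentration of each rank and
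a two-particle second moment computation, and their theorem does not involve
finite times or initial data. Hattori and Kusuoka \cite{HK} label the
characteristic curves of the limit by a single set of initial and boundary
points, and our age is a coordinate on that set. Passing from a sample to its
ranks through uniform convergence of $F_N$ is classical in the theory of rank
statistics. Our contribution is to put the initial order into the ages and to
take the limit \emph{before} ranking, so that this classical step proves the
whole theorem.

The application made in \cite{HH} is to the \emph{search cost} $C_N$, the
position of the next particle to jump. In the stationary state the result reads
\begin{equation}\label{e:basic}
\lim_{N\to\infty}\prb{C_N>Nx}
=\frac{\int_0^\infty we^{-wt_0(x)}\lambda(dw)}{\int_0^\infty w\,\lambda(dw)},
\qquad 0<x<1,
\end{equation}
where $t_0$ is the inverse function of $y_C$. Formulas of this type go back to
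Fagin \cite{Fagin}. Barrera, Huillet and Paroissin \cite{BHP} treat i.i.d.\
rates. Barrera and Fontbona \cite{BF} use Laplace transforms to treat general
rates, and finite times for exchangeable or monotone initial orders. Formula
\eqref{e:basic} requires the mean jump rates to converge to the finite mean of
$\lambda$. This is assumed in \cite{BF} and used tacitly in \cite{HH}. We derive
\eqref{e:basic} and its non-stationary version under this condition, show that
the condition is necessary, and give the form that holds without it.

Section~\ref{s:limit} states and proves the hydrodynamic limit, and
Section~\ref{s:cost} deals with the search cost. Only textbook facts are used.
The characterization of the limit by partial differential equations, which
\cite{HH} also quotes, is a separate result and is not discussed here.

\section{Stochastic ranking process and its limit.}\label{s:limit}

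\subsection{Definitions and statement.}

Put $\Rp=[0,\infty)$, and write $\rho(h)$ for the integral of a function $h$
with respect to a measure $\rho$. For each $N$, the rates $w_i=w\ssN_i>0$ and
the initial order are given and non-random. Let $X_i(t)\in\{1,\ldots,N\}$ be
the position of particle $i$ at time $t$, the top being $1$, and put
\[
Y_i(t)=\frac{X_i(t)-1}{N},\qquad
\lambda\ssN=\frac1N\sum_{i=1}^N\delta_{w_i},\qquad
\mu\ssN_t=\frac1N\sum_{i=1}^N\delta_{(w_i,Y_i(t))}.
\]
The clocks for different $N$ are defined on one probability space, with
arbitrary dependence between different values of $N$.

We let $t=\infty$ stand for the stationary state, realized as follows. Run the
clocks on the whole real line, and at each moment order the particles by the
time since their last ring. This is a stationary process obeying the
move-to-front rule, and $X(\infty)$ denotes its value at time $0$. Any order
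can be reached from any other in $N$ jumps, so the law of $X(\infty)$ is the
unique stationary distribution.

We assume that, for a probability measure $\lambda$ on $\Rp$,
\begin{equation}\label{e:A}
\lambda\ssN\to\lambda\ \mbox{ weakly},\qquad \lambda(\{0\})=0.
\end{equation}
When $t<\infty$ we also assume that, for a measurable family of probability
measures $\mu_{y,0}$,
\begin{equation}\label{e:B}
\mu\ssN_0\to\mu_0(dw,dy)=\mu_{y,0}(dw)\,dy\ \mbox{ weakly on }\Rp\times[0,1).
\end{equation}
The first marginal of $\mu_0$ is then $\lambda$. Following \cite{HH}, put
\[
y_C(s)=1-\int_0^\infty e^{-ws}\lambda(dw),\qquad
y_C(y,t)=1-\int_y^1\!\int_0^\infty e^{-wt}\mu_{z,0}(dw)\,dz,
\]
and $y_C(\infty)=1$. By \eqref{e:A}, the first function is a continuous
increasing bijection from $\Rp$ onto $[0,1)$; let $t_0$ be its inverse. In the
second, the inner integral is positive. Hence $y_C(\cdot,t)$ is a continuous
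increasing bijection from $[0,1)$ onto $[y_C(t),1)$; let $\hat y(\cdot,t)$ be
its inverse.

\begin{thm}\label{t:HDL}
Fix $0\le t\le\infty$. Assume \eqref{e:A}, and also \eqref{e:B} if $t<\infty$.
Then, almost surely, $\mu\ssN_t(f)\to\mu_t(f)$ as $N\to\infty$ for all bounded
continuous $f:\Rp\times[0,1)\to\mathbb{R}$, where
$\mu_t(dw,dy)=\mu_{y,t}(dw)\,dy$ and
\begin{equation}\label{e:density}
\mu_{y,t}(dw)=
\begin{cases}
\dfrac{we^{-wt_0(y)}\lambda(dw)}{\int_0^\infty ve^{-vt_0(y)}\lambda(dv)},
 & 0<y<y_C(t),\\[3ex]
\dfrac{e^{-wt}\mu_{\hat y(y,t),0}(dw)}
      {\int_0^\infty e^{-vt}\mu_{\hat y(y,t),0}(dv)},
 & y_C(t)<y<1.
\end{cases}
\end{equation}
\DDD
\end{thm}

This contains \cite[Theorem~2]{HH}, which asserts convergence in probability
for $t<\infty$ and assumes in addition that $\lambda$ has a finite mean. That
assumption only serves to give \eqref{e:density} a meaning at $y=0$.

\subsection{Proof of Theorem \ref{t:HDL}.}

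We use three textbook facts.
\begin{enumerate}
\item[(a)] Weak convergence implies convergence of the integrals of any bounded
measurable function that is continuous almost everywhere for the limit.
\item[(b)] On $\Rp^2$ or on $\Rp\times[0,1)$, weak convergence of probability
measures to a probability measure may be tested on continuous functions of
compact support, and hence on a countable uniformly dense set of these.
\item[(c)] (P\'olya) If distribution functions converge pointwise to a
continuous distribution function, they converge uniformly.
\end{enumerate}
For $t=\infty$ every particle has jumped. In that case, omit the second
alternatives in \eqref{e:age} and \eqref{e:kappa} and the second term in
\eqref{e:K}, and read $\lambda\ssN,\lambda$ for $\mu\ssN_0,\mu_0$.

\medskip\noindent\emph{Step 1. Positions are ranks of ages.}
Define
\begin{equation}\label{e:age}
A_i=\begin{cases}
\mbox{the time since the last jump of $i$}, & \mbox{if $i$ has jumped by time $t$},\\
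t+Y_i(0), & \mbox{otherwise}.
\end{cases}
\end{equation}
The particles that have jumped have $A_i<t$ and stand first, the most recent at
the top. The others follow in their initial order. Thus the queue is arranged
in increasing order of the $A_i$, which are almost surely distinct, and
\begin{equation}\label{e:rank}
Y_i(t)=F_N(A_i),\qquad F_N(s)=\frac1N\,\sharp\{j\mid A_j<s\}.
\end{equation}
The $A_i$ are independent, since $A_i$ depends only on the $i$-th clock. As
$\prb{A_i>s}=e^{-w_is}$ for $0\le s<t$, we have
$\EE{h(w_i,A_i)}=Kh(w_i,Y_i(0))$, where
\begin{equation}\label{e:K}
Kh(w,y)=\int_0^t h(w,s)\,we^{-ws}\,ds+e^{-wt}h(w,t+y).
\end{equation}

\medskip\noindent\emph{Step 2. The law of large numbers.}
Put $\nu_N=\frac1N\sum_i\delta_{(w_i,A_i)}$, and define a probability measure
$\nu$ on $\Rp^2$ by $\nu(h)=\mu_0(Kh)$. Let $h$ be bounded and continuous. Then
$Kh$ is bounded, and continuous where $w>0$, so (a) gives
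\[
\EE{\nu_N(h)}=\mu\ssN_0(Kh)\to\nu(h).
\]
Since $\nu_N(h)$ is an average of $N$ independent, uniformly bounded variables,
its fourth central moment is $O(N^{-2})$. By the Borel--Cantelli lemma,
$\nu_N(h)\to\nu(h)$ almost surely. By (b), almost surely $\nu_N\to\nu$ weakly.
Fix a sample for which this convergence holds and \eqref{e:rank} holds for all
$N$.

\medskip\noindent\emph{Step 3. From ages to positions.}
Let $(W,A)$ have law $\nu$, and let $F$ be the distribution function of $A$. By
\eqref{e:K}, $\nu(dw,ds)=\kappa_s(dw)\,ds$ on $0<s<t+1$, with no mass
elsewhere, where
\begin{equation}\label{e:kappa}
\kappa_s(dw)=\begin{cases}
we^{-ws}\lambda(dw), & 0<s<t,\\
e^{-wt}\mu_{s-t,0}(dw), & t\le s<t+1.
\end{cases}
\end{equation}
In particular $F$ is continuous. Hence $F(A)$ is uniform on $[0,1)$, and
$F_N\to F$ uniformly by (a) and (c). Let $f$ be continuous with compact support
in $\Rp\times[0,1)$, and put $f(w,1)=0$. By \eqref{e:rank} and the uniform
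continuity of $f$,
\[
\mu\ssN_t(f)=\int f(w,F_N(s))\,d\nu_N=\int f(w,F(s))\,d\nu_N+o(1)
\to\EE{f(W,F(A))}.
\]
By (b), $\mu\ssN_t$ converges weakly to the law of $(W,F(A))$.

\medskip\noindent\emph{Step 4. The formula.}
Each $\kappa_s$ has positive finite mass (note that $we^{-ws}\le1/s$), and the
law of $W$ given $A=s$ is $\kappa_s/\kappa_s(\Rp)$. Integrating
\eqref{e:kappa} gives $F(s)=y_C(s)$ for $s<t$ and, if $t<\infty$,
$F(t+z)=y_C(z,t)$ for $0\le z<1$. So the condition $F(A)=y$ means $A=t_0(y)$ if
$y<y_C(t)$, and $A=t+\hat y(y,t)$ if $y>y_C(t)$. At these values of $s$, the
measure $\kappa_s/\kappa_s(\Rp)$ is \eqref{e:density}. Since $F(A)$ is uniform,
the law of $(W,F(A))$ is $\mu_{y,t}(dw)\,dy$.
\hfill$\Box$

\section{Search cost probabilities.}\label{s:cost}

\subsection{Limit formula: Stationary and non-stationary cases.}

The search cost at time $t$ is $C_N(t)=X_Q(t)$, where $Q$ is the next particle
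to jump. The label $Q$ is independent of $X(t)$, and equals $i$ with
probability $w_i/\sum_jw_j$. Hence
\begin{equation}\label{e:cost}
m_N\,\prb{C_N(t)>Nx}=\frac1N\sum_{i=1}^Nw_i\,\prb{X_i(t)>Nx},
\qquad m_N=\frac1N\sum_{i=1}^Nw_i.
\end{equation}
For $0<x<1$ put $G_t(x)=\int_0^\infty w\,\mu_t(dw,(x,1))$. This is the
expectation of $W$ on the event $F(A)>x$, so \eqref{e:kappa} gives
\begin{equation}\label{e:G}
G_t(x)=\begin{cases}
\displaystyle\int_0^\infty we^{-wt_0(x)}\lambda(dw), & x\le y_C(t),\\[2ex]
\displaystyle\int_{\hat y(x,t)}^1\int_0^\infty we^{-wt}\mu_{z,0}(dw)\,dz,
 & x>y_C(t).
\end{cases}
\end{equation}
In particular, $0<G_t(x)<\infty$ when $t>0$.

\begin{thm}\label{t:cost}
Under the assumptions of Theorem~\ref{t:HDL}, the following hold for $0<x<1$.
\begin{enumerate}
\item[(i)] If $m_N\to m:=\int_0^\infty w\,\lambda(dw)<\infty$, then
$\prb{C_N(t)>Nx}\to G_t(x)/m$.
\item[(ii)] If $0<t\le\infty$, then $m_N\,\prb{C_N(t)>Nx}\to G_t(x)$, with no
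assumption on $m_N$ or on the mean of $\lambda$.\DDD
\end{enumerate}
\end{thm}

Part (i) is formula (33) of \cite{HH} when $t=\infty$, and formula (41) there
when $t<\infty$.

\begin{prf}
In both cases we show that \eqref{e:cost} tends to $G_t(x)$. For $L>0$, split
the factor $w_i$ in the sum into $w_i\wedge L$ and $(w_i-L)^+$. The conditions
$X_i(t)>Nx$ and $Y_i(t)>x$ differ for at most one particle. So by
Theorem~\ref{t:HDL}, fact (a) and bounded convergence, the first part tends to
$\int(w\wedge L)\,\mu_t(dw,(x,1))$, which increases to $G_t(x)$ as
$L\to\infty$. It remains to show that
\begin{equation}\label{e:rest}
\lim_{L\to\infty}\limsup_{N\to\infty}\,
\frac1N\sum_{i=1}^N(w_i-L)^+\,\prb{X_i(t)>Nx}=0.
\end{equation}

(i) The average in \eqref{e:rest} is at most
$m_N-\int(w\wedge L)\,\lambda\ssN(dw)$. This converges to
$\int(w-L)^+\lambda(dw)$, which tends to $0$ as $L\to\infty$.

(ii) By tightness, choose $M$ with $\lambda\ssN((M,\infty))\le x/4$ for all
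$N$, and let $N\ge4/x$. If $X_i(t)>Nx$, then more than $3Nx/4$ particles stand
ahead of $i$, and at least $Nx/2$ of them have rate at most $M$. For $j\ne i$
with $w_j\le M$ we have, with $1/\infty=0$,
\[
\prb{A_j<A_i}\le\int_0^t(1-e^{-w_js})\,w_ie^{-w_is}\,ds+e^{-w_it}
\le\frac{M+1/t}{w_i}.
\]
Markov's inequality now gives $w_i\,\prb{X_i(t)>Nx}\le c$ for all $i$, where
$c=2(M+1/t)/x$. The average in \eqref{e:rest} is therefore at most
$c\,\lambda\ssN((L,\infty))$, and tightness gives \eqref{e:rest}.
\end{prf}

\begin{rem}
Let $t>0$ and $m<\infty$. By (ii), the conclusion of (i) holds \emph{only if}
$m_N\to m$, and this condition does not follow from \eqref{e:A}. For example,
let $w_1=N$ and $w_2=\cdots=w_N=1$. Then $\lambda=\delta_1$ and $m_N\to2$. The
stationary probability of $C_N>Nx$ tends to $(1-x)/2$, while the right hand
side of \eqref{e:basic} is $1-x$.
\end{rem}

\subsection{Comparison with the optimal static order.}

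Let $R_N$ be the search cost when the particles are held in decreasing order of
their rates. Put $q(u)=\inf\{w\mid\lambda([0,w])\ge1-u\}$ for $0<u<1$.

\begin{cor}
Assume \eqref{e:A}. Then for $0<x<1$,
\[
\lim_{N\to\infty}\frac{\prb{C_N(\infty)>Nx}}{\prb{R_N>Nx}}
=\frac{\int_0^\infty we^{-wt_0(x)}\lambda(dw)}{\int_x^1q(u)\,du}.
\]
\DDD
\end{cor}

\begin{prf}
Define $q_N$ from $\lambda\ssN$ in the same way. On $((k-1)/N,k/N)$ it equals
the $k$-th largest rate, so
\[
m_N\,\prb{R_N>Nx}=\int_{\lfloor Nx\rfloor/N}^1q_N(u)\,du.
\]
Weak convergence implies $q_N\to q$ almost everywhere, and by tightness the
$q_N$ are uniformly bounded on $[x/2,1)$. Hence the integral tends to
$\int_x^1q(u)\,du$, which is positive because $\lambda(\{0\})=0$. Now apply
Theorem~\ref{t:cost}(ii) with $t=\infty$.
\end{prf}

If $w(x)$ satisfies $\lambda([0,w(x)])=1-x$, the denominator equals
$\int_{[0,w(x)]}w\,\lambda(dw)$, and we obtain formula (37) of \cite{HH}. The
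corollary includes the case of infinite mean, which \cite{HH} uses for the Zipf
rates $w_i=a(N/i)^{1/b}$ with $a>0$ and $0<b<1$.

\begin{thebibliography}{99}

\bibitem{BF}
J.~Barrera, J.~Fontbona,
\emph{The limiting move-to-front search-cost in law of large numbers asymptotic
regimes}, Ann.\ Appl.\ Probab.\ \textbf{20} (2010) 722--752.

\bibitem{BHP}
J.~Barrera, T.~Huillet, C.~Paroissin,
\emph{Limiting search cost distribution for the move-to-front rule with random
request probabilities}, Oper.\ Res.\ Lett.\ \textbf{34} (2006) 557--563.

\bibitem{BCD}
J.~Borga, S.~Chatterjee, P.~Diaconis,
\emph{Permuton and local limits for the Luce model}, arXiv:2509.07729.

\bibitem{Fagin}
R.~Fagin,
\emph{Asymptotic miss ratios over independent references},
J.\ Comput.\ System Sci.\ \textbf{14} (1977) 222--250.

\bibitem{FH}
J.~A.~Fill, L.~Holst,
\emph{On the distribution of search cost for the move-to-front rule},
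Random Structures Algorithms \textbf{8} (1996) 179--186.

\bibitem{Hariya}
Y.~Hariya, K.~Hattori, T.~Hattori, Y.~Nagahata, Y.~Takeshima, T.~Kobayashi,
\emph{Stochastic ranking process with time dependent intensities},
Tohoku Math.\ J.\ \textbf{63} (2011) 77--111; arXiv:1010.5045.

\bibitem{HH1}
K.~Hattori, T.~Hattori,
\emph{Existence of an infinite particle limit of stochastic ranking process},
Stochastic Process.\ Appl.\ \textbf{119} (2009) 966--979; arXiv:0804.0321.

\bibitem{HH}
K.~Hattori, T.~Hattori,
\emph{Hydrodynamic limit of move-to-front rules and search cost probabilities},
arXiv:0908.3222.

\bibitem{HK}
T.~Hattori, S.~Kusuoka,
\emph{Stochastic ranking process with space-time dependent intensities},
ALEA Lat.\ Am.\ J.\ Probab.\ Math.\ Stat.\ \textbf{9} (2012) 571--607.

\bibitem{McCabe}
J.~McCabe,
\emph{On serial files with relocatable records},
Oper.\ Res.\ \textbf{13} (1965) 609--618.

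\bibitem{Nagahata}
Y.~Nagahata,
\emph{Tagged particle dynamics in stochastic ranking process},
Kodai Math.\ J.\ \textbf{36} (2013) 397--408.

\bibitem{Tsetlin}
M.~L.~Tsetlin,
\emph{Finite automata and models of simple forms of behaviour},
Russian Math.\ Surveys \textbf{18} (1963), no.~4, 1--27.

\end{thebibliography}

\end{document}
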